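# Staircase Probabilities in Trend Filtering and the Persistence Exponent of Repeatedly Integrated Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trend filtering method PRUTF of Mehrizi and Chenouri can recover a staircase in a piecewise polynomial signal of order $r$ only if a discrete Gaussian bridge keeps one sign throughout the staircase block. They argued that the probability of this constraint vanishes as the block length $L$ grows. We determine how far that conclusion can be strengthened. For fixed $r$ and independent Gaussian errors, the probability is $L^{-2\theta_r+o(1)}$, where $\theta_r$ is the persistence exponent of $r$-times integrated Brownian motion. This exponent is known exactly only for $r=0$, for $r=1$ and in the limit $r\to\infty$. We prove that
$$\theta_r=\frac3{16}+\frac{2}{3\pi^2r}+O\Big(\frac{\log^5r}{r^2}\Big).$$
Consequently, for each $r\ge1$ and large $L$, the constraint has probability between $L^{-1/2-o(1)}$ and $L^{-3/8}$. The proof shows that a Pfaffian formula, exact for the limiting process, remains exact to first order when the covariance is perturbed.

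## 1 Introduction

Trend filtering (Kim et al., 2009) fits a piecewise polynomial by penalizing the $\ell_1$ norm of its differences. Its dual solution path (Tibshirani and Taylor, 2011) provides a way to search for change points. We consider the model
$$y_i=f_i+\varepsilon_i,\qquad i=1,\dots,n,$$
where $\mathbf f$ is piecewise polynomial of order $r$ and the errors are independent $N(0,\sigma^2)$ variables.

Two consecutive changes of the same sign form a *staircase*. Rojas and Wahlberg (2014) showed that staircases obstruct pattern recovery when $r=0$. Mehrizi and Chenouri (2020) proposed the PRUTF algorithm for general $r$ and observed that its dual variables form a Gaussian bridge between consecutive change points. In a staircase block this bridge must keep one sign (their Theorem 2(c)). From this they conclude that exact recovery has probability tending to zero (their Theorem 3(b)), with no rate.

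The probability that a process keeps one sign is called a persistence probability; see Aurzada and Simon (2015) for a survey. For $r=1$ the bridge is the one studied by Caravenna and Deuschel (2008). Its persistence probability is of order $L^{-1/2}$ for the walks treated by Aurzada et al. (2014) and Denisov and Wachtel (2015).

For higher orders, less is known even without the bridge conditioning. The exponent $\theta_r$ of $r$-times integrated Brownian motion satisfies $\theta_0=1/2$ and $\theta_1=1/4$ (McKean, 1963; Goldman, 1971; Sinai, 1992). It is nonincreasing in $r$, and is connected as $r\to\infty$ with the process that governs the real zeros of random polynomials (Dembo et al., 2002; Aurzada and Dereich, 2013). That process has exponent $3/16$, as found by Poplavskyi and Schehr (2018), building on Derrida et al. (1996), and proved by FitzGerald et al. (2022). The numerical work of Ehrhardt et al. (2004) indicates a correction of order $1/r$. We know of no earlier proof of this order and no exact value for its coefficient.

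Our contributions are as follows.

- For each fixed $r$, we give upper and lower bounds with matching exponents for the probability of the staircase constraint.
- We compute the first variation of the persistence exponent at the limiting process, for a class of analytic perturbations of its spectral density, with a bound on the remainder. A first-order formula around the Ornstein–Uhlenbeck process is known in physics (Majumdar and Sire, 1996). The process considered here is smooth and is not Markov.
- We deduce that $r(\theta_r-3/16)\to2/(3\pi^2)$, and that $\theta_r>3/16$ for every $r$.

Section 2 gives the definitions and the published results that we use. Section 3 treats the staircase probability, Section 4 the first variation, and Section 5 the dependence on $r$. Section 6 compares the expansion with numerical values, and Section 7 discusses limitations. All proofs are in Appendix A.

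## 2 Notations and Fundamental Concepts

### 2.1 Notations

We write $(x)_p=x(x+1)\cdots(x+p-1)$. For an even integrable function $g$, let $\widehat g(\omega)=\int_{\mathbb R}g(t)\cos(\omega t)\,dt$. For an antisymmetric matrix $\mathbf A$, the principal submatrix indexed by $S$ is $\mathbf A_S$, and the empty Pfaffian equals one.

The positive constants $c$ and $C$ may change between appearances. They may depend on the process in Appendices A.1 and A.2, and are absolute elsewhere.

### 2.2 The Staircase Constraint

Consider a block of $L\ge r+2$ observations between two true change points. Let $m=L-r-1$, and let $\mathbf D$ be the $m\times L$ difference matrix of order $r+1$. PRUTF fixes $r+1$ dual coordinates at each change point. When both changes have sign $s$, the interior dual variables are $\lambda s+u_t$, where
$$\mathbf u=(\mathbf D\mathbf D^T)^{-1}\mathbf D\boldsymbol\varepsilon\sim N\big(\mathbf 0,\sigma^2(\mathbf D\mathbf D^T)^{-1}\big).$$
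Dual feasibility, $|\lambda s+u_t|\le\lambda$, therefore requires $su_t\le0$ for all $t$. We call this the *staircase constraint*.

**Definition 1.** The staircase probability is $P_r(L)=\Pr(u_t>0,\ t=1,\dots,m)$.

By symmetry, this is the probability of the constraint for either sign. It does not depend on $\lambda$, $\sigma$ or the sizes of the changes.

### 2.3 Persistence Exponents

The persistence exponent of a centred stationary Gaussian process $Y$ with continuous paths and nonnegative covariance is
$$\theta(Y)=-\lim_{T\to\infty}T^{-1}\log\Pr\big(Y(t)>0,\ 0\le t\le T\big).$$
The limit exists by (F1) below and subadditivity.

Let $I_r(t)=\int_0^t(t-y)^r\,dB(y)$, where $B$ is Brownian motion. The process
$$X_r(s)=\sqrt{2r+1}\,e^{-(r+1/2)s}I_r(e^s)$$
is stationary with unit variance, and we set $\theta_r=\theta(X_r)$. It is a moving average with kernel proportional to $e^{-s/2}(1-e^{-s})^r$, $s>0$. The Fourier transform of this kernel is a beta integral. Together with the product formula for $\cosh$, this shows that the spectral density of $X_r$ is proportional to
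$$\operatorname{sech}(\pi\omega)\prod_{k>r}\Big(1+\frac{\omega^2}{(k+1/2)^2}\Big).\tag{1}$$
The limiting process $X$ has spectral density $\operatorname{sech}(\pi\omega)$ and covariance $R(t)=\operatorname{sech}(t/2)$.

### 2.4 Results From the Literature

**(F1)** (Slepian, 1962.) For a centred Gaussian family with fixed variances, increasing the covariances does not decrease the probability that all variables exceed given levels. In particular, two such events are positively correlated if the cross-covariances are nonnegative.

**(F2)** (Plackett, 1954.) Let $\mathbf Z$ be centred Gaussian with nonsingular correlation matrix $(\rho_{ij})$. Then
$$\frac{\partial}{\partial\rho_{ij}}\Pr(\mathbf Z>0)=\frac{\Pr(Z_k>0,\ k\ne i,j\mid Z_i=Z_j=0)}{2\pi\sqrt{1-\rho_{ij}^2}}.$$

**(F3)** (Brascamp and Lieb, 1976.) If $\mathbf Z$ is standard Gaussian conditioned on a convex set of positive probability, then $\operatorname{Var}g(\mathbf Z)\le \mathrm E\|\nabla g(\mathbf Z)\|^2$ for smooth $g$.

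**(F4)** (Matsumoto and Shirai, 2013.) For $t_1<\dots<t_{2k}$,
$$\mathrm E\prod_i\operatorname{sign}X(t_i)=\operatorname{Pf}\mathbf A,\qquad A_{ij}=\tfrac2\pi\arcsin R(t_j-t_i)\quad(i<j).$$
They state this for the real Gaussian power series, which becomes $X$ after normalization and the substitution $x=\tanh(t/2)$.

**(F5)** (Stembridge, 1990; Gordon, 1971.) For an antisymmetric matrix $\mathbf A$ of even size,
$$\sum_{|S|\text{ even}}\operatorname{Pf}\mathbf A_S=\operatorname{Pf}(\mathbf A+\mathbf E),$$
where $\mathbf E$ is antisymmetric with $E_{ij}=(-1)^{j-i-1}$ for $i<j$. Also, if $z_{-k}=-z_k$, then
$$\operatorname{Pf}(z_{j-i})_{i,j\le2h}=\det\big(z_{|i-j|+1}+z_{|i-j|+3}+\dots+z_{i+j-1}\big)_{i,j\le h}.$$

**(F6)** (Grenander and Szegő, 1958; Szegő, 1975, Chapter 12.) The $N\times N$ Toeplitz matrix with positive continuous symbol $\varphi$ has log-determinant $\frac N{2\pi}\int_{-\pi}^{\pi}\log\varphi+o(N)$. Similarly, let $q\ge0$ be continuous on $[0,\pi]$ with $\log q$ integrable, and put
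$$\mathbf H_h(q)=\Big(\frac2\pi\int_0^\pi q(x)\frac{\sin(ix)\sin(jx)}{\sin^2x}\,dx\Big)_{i,j\le h}.$$
Then $h^{-1}\log\det\mathbf H_h(q)\to\pi^{-1}\int_0^\pi\log\big(q(x)/\sin^2x\big)\,dx$.

**(F7)** $\theta_0=1/2$, $\theta_1=1/4$ and $\theta(X)=3/16$, by the works cited in Section 1.

## 3 Decay of the Staircase Probability

Each end of a block contributes one factor $L^{-\theta_r}$.

**Theorem 1.** *For each fixed integer $r\ge0$,*
$$P_r(L)=L^{-2\theta_r+o(1)}\qquad\text{as }L\to\infty.$$

The proof is in Appendix A.2.

**Remark 1.** Mehrizi and Chenouri base their argument on the formula $1-\exp(-2a^2/S^2)$ for the distribution of the maximum of a Brownian bridge. At $a=0$ this expression is zero for every block length, so it gives no rate. Theorem 1 shows that the decay is only polynomial.

**Remark 2.** Different blocks use disjoint observations. For a fixed number of staircase blocks with lengths $L_j\to\infty$, all the staircase constraints therefore hold with probability $\prod_jL_j^{-2\theta_r+o(1)}$.

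## 4 First Variation of the Exponent

Formula (1) expresses $X_r$ as a perturbation of $X$. Let $\mathcal C$ be the space of even functions $a$ that are real on $\mathbb R$, analytic near the strip $|\operatorname{Im}\omega|\le1$, and satisfy
$$\|a\|=\sup_{|\operatorname{Im}\omega|\le1}|a(\omega)|(1+|\omega|)^4e^{-\pi|\omega|}<\infty.$$
If $a\ge0$ on $\mathbb R$, let $\Theta(a)$ be the persistence exponent for the spectral density $(1+a(\omega))\operatorname{sech}(\pi\omega)$.

For $a\in\mathcal C$, define
$$\gamma_a(t)=\int_{\mathbb R}a(\omega)\operatorname{sech}(\pi\omega)\cos(\omega t)\,d\omega,\qquad\delta_a=\gamma_a-\gamma_a(0)R.$$
Thus $\gamma_a$ is the change in the covariance, and $\delta_a$ is the first-order change in the correlation. Put
$$K_a(t)=-\frac1\pi\frac{d}{dt}\big[\delta_a(t)\coth(t/2)\big],\qquad \Lambda(a)=\frac{K_a(0)}2+\frac1{4\pi}\int_{\mathbb R}\frac{\widehat K_a(\omega)}{\cosh(\pi\omega)-1}\,d\omega.\tag{2}$$

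**Theorem 2.** *There are absolute constants $c_0,C>0$ with the following properties.*

*(a) If $a,b\in\mathcal C$ are nonnegative on $\mathbb R$ and have norms at most $c_0$, then both exponents exist and $|\Theta(a)-\Theta(b)|\le C\|a-b\|$.*

*(b) The functional $\Lambda$ is linear, $|\Lambda(a)|\le C\|a\|$, and $\Lambda(\omega^2)=2/(3\pi^2)$.*

*(c) If $a\in\mathcal C$, $\|a\|\le c_0$ and $0\le a\le1/2$ on $\mathbb R$, then*
$$\Big|\Theta(a)-\frac3{16}-\Lambda(a)\Big|\le C\Big(\int_{\mathbb R}a^2+\sup_{\mathbb R}a^2\Big).$$

The proof is in Appendix A.3.

**Remark 3.** Fact (F4) gives a Pfaffian formula for the probability that $X$ is positive on a grid. Substituting another correlation function into that formula does not in general give a true probability. We show that it nevertheless gives the true first derivative at $R$. Convexity of the positive orthant then bounds the second derivative linearly in the length of the time interval. This allows us to interchange differentiation with the limit that defines the exponent.

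## 5 Dependence on the Polynomial Order

The product in (1) is approximately $1+\omega^2/r$, so Theorem 2 leads to our main result.

**Theorem 3.** *As $r\to\infty$,*
$$\theta_r=\frac3{16}+\frac2{3\pi^2r}+O\Big(\frac{\log^5r}{r^2}\Big).$$

**Corollary 1.** *For every integer $r\ge1$, we have $3/16<\theta_r\le1/4$. Hence, for fixed $r\ge1$ and all sufficiently large $L$,*
$$L^{-1/2-o(1)}\le P_r(L)\le L^{-3/8}.$$
*Moreover, as $r\to\infty$,*
$$\lim_{L\to\infty}\frac{-\log P_r(L)}{\log L}=\frac38+\frac4{3\pi^2r}+O\Big(\frac{\log^5r}{r^2}\Big).$$

Both statements are proved in Appendix A.4. In particular, $3/8$ is the largest exponent $\kappa$ such that $P_r(L)=O(L^{-\kappa})$ for every fixed $r$.

## 6 Numerical Comparison

Table 1 compares the first two terms of Theorem 3 with the exact value at $r=1$ and the estimates of Ehrhardt et al. (2004) for $r=2,3,4$. The estimates play no part in the proofs.

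| $r$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\theta_r$, exact or estimated | 0.2500 | 0.2202 | 0.2096 | 0.2042 |
| $3/16+2/(3\pi^2r)$ | 0.2550 | 0.2213 | 0.2100 | 0.2044 |

*Table 1: The expansion at small orders.*

## 7 Discussion

We have identified the exponent of the staircase probability at each fixed order, and its first correction at large order. The result concerns the constraint in Section 2.2, which is necessary for the true change points to give a feasible PRUTF solution. We do not claim that the search reaches those points or that its other constraints hold. The lower bound therefore limits the staircase argument; it is not a success guarantee for the algorithm.

Theorem 1 assumes Gaussian errors and is not claimed to be uniform in $r$. The exact value of $\theta_r$ remains unknown for each $r\ge2$, and we do not know whether the logarithm in Theorem 3 can be removed.

## Appendix A

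### A.1 Continuity in the Level and in the Sampling

Results of the following kind are familiar; see Dembo and Mukherjee (2015). We include a proof for the case needed here.

**Lemma 1.** *Let $Y$ be a nonzero centred stationary Gaussian process with continuous paths and nonnegative integrable covariance. Put $Q(T,b)=\Pr(Y>b\text{ on }[0,T])$.*

*(a) The exponent $\vartheta(b)=-\lim T^{-1}\log Q(T,b)$ is finite and continuous at $b=0$.*

*(b) Suppose that $Y$ has a spectral density $\phi$ with $(1+\omega^4)\phi$ bounded and integrable. Then*
$$\theta^\Delta(Y):=-\lim_{N\to\infty}(N\Delta)^{-1}\log\Pr\big(Y(k\Delta)>0,\ 1\le k\le N\big)$$
*tends to $\theta(Y)$ as $1/\Delta\to\infty$ through the integers.*

*Proof.* The limits defining $\vartheta(b)$ and $\theta^\Delta$ exist by (F1) and subadditivity.

(a) For $T\ge1$, let $\xi=\int_0^TY$ and $g(t)=\operatorname{Cov}(Y(t),\xi)$. Then $g\ge c$ on $[0,T]$ and $\operatorname{Var}\xi\le CT$. Apply the Cameron–Martin formula to the shift $\eta g/c$, followed by Hölder's inequality with exponents $1/(1-\eta)$ and $1/\eta$. This gives
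$$Q(T,b-\eta)\le Q(T,b)^{1-\eta}e^{C\eta T},\qquad0<\eta<1.$$
Iterating from a very negative level shows that $Q(1,b)>0$ for all $b$, so $\vartheta$ is finite. The choices $b=0$ and $b=\eta$, with monotonicity, give continuity at zero.

(b) Clearly $\theta^\Delta\le\vartheta(0)$. Let $T$ be an integer and $Z_j=\sup_{[j,j+1]}|Y'|$. Then
$$\sum_{j=0}^{T-1}Z_j^2\le2\int_0^T(Y'^2+Y''^2).$$
Each of the two integrals is a weighted sum of independent $\chi^2_1$ variables, with weights at most $C$ and total weight at most $CT$. Hence there is a constant $C_1$ such that $\sum Z_j^2\le C_1T$ outside an event of probability $e^{-(\vartheta(0)+1)T}$.

When this bound holds, positivity on the grid implies $Y>-\eta$ on all but $\beta T$ of the unit intervals, where $\beta=C_1\Delta^2/\eta^2$. Take a union bound over the exceptional intervals and apply (F1). The probability of positivity on the grid is at most
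$$e^{-(\vartheta(0)+1)T}+Q(T,-\eta)\,Q(1,0)^{-\beta T}\sum_{j\le\beta T}\binom Tj.$$
Letting $T\to\infty$ and then $\Delta\to0$ gives $\liminf\theta^\Delta\ge\vartheta(-\eta)$. Part (a) completes the proof. ∎

### A.2 Proof of Theorem 1

For $r=0$, the variables $u_t$ are, up to sign, the partial sums of the centred errors. Almost surely, exactly one cyclic shift of these errors makes all proper partial sums positive. Thus $P_0(L)=1/L$. From now on let $r\ge1$ and $p=r+1$.

**Step 1: a factorization.** Let $\nabla$ be the $m\times m$ matrix given by
$$(\nabla v)_k=\sum_{l=0}^p(-1)^l\binom pl v_{k+l},$$
with $v_k=0$ for $k>m$. Let $\mathbf M=\operatorname{diag}((k)_p)$ and $\mathbf W=\operatorname{diag}((k)_{2p})$. We claim that
$$\mathbf D\mathbf D^T=\mathbf M^{-1}\nabla^T\mathbf W\nabla\mathbf M^{-1}.\tag{A.1}$$
This is a case of the Duduchava–Roch formula (see Böttcher and Silbermann, 2006). We verify it directly.

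Entry by entry, the claim is
$$\sum_k(k)_{2p}\binom p{i-k}\binom p{j-k}=(i)_p(j)_p\binom{2p}{p+i-j}.$$
The sum can be taken over all integers, because $(k)_{2p}=0$ for $1-2p\le k\le0$. For fixed $i-j$ both sides are polynomials in $i$. It therefore suffices to check rows of (A.1) far from both ends.

Such a row on the right side is supported on $2p+1$ consecutive indices, and its last coefficient is $(-1)^p$. It also annihilates every polynomial $g$ of degree less than $2p$. Indeed, $g(k)/(k)_p$ is a polynomial of degree less than $p$ plus a combination of the functions $1/(k+l)$, $0\le l<p$. The operator $\nabla$ removes the polynomial and sends $1/(k+l)$ to $p!/(k+l)_{p+1}$. Multiplication by $(k)_{2p}$ then gives a polynomial of degree less than $p$, which $\nabla^T$ annihilates. These properties characterize the corresponding row of $\mathbf D\mathbf D^T$, proving (A.1).

The entries of $\nabla^{-1}$ are $\binom{k-i+r}{r}$ for $k\ge i$. Up to positive factors in each coordinate, $\mathbf u$ therefore has the law of
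$$v_i=\sum_{k=i}^m(k-i+1)_r\,(k)_{2p}^{-1/2}\,\xi_k,$$
where the $\xi_k$ are independent standard normal variables. In particular, all its covariances are nonnegative.

**Step 2: coupling with $X_r$.** Let $N=m+1$ and $\xi_k=B(k+1)-B(k)$. Define
$$V(x)=\int_x^N(z-x)^rz^{-p}\,dB(z),\qquad0<x<N.$$
The substitution $y=1/z-1/N$ in the covariance shows that $V$ has the law of $x^rI_r(1/x-1/N)$. This is the time inversion for integrated bridges (compare Lachal, 2002). We may thus write
$$\frac{V(x)}{\varsigma(x)}=X_r(s(x)),\qquad s(x)=\log\Big(\frac1x-\frac1N\Big),\qquad\varsigma(x)^2=\frac{(N-x)^{2r+1}}{(2r+1)\,x\,N^{2r+1}}.$$

The kernels of $v_i$ and $V(i)$ differ at $z$ by at most $C(z-i+1)^{r-1}z^{-p}$. Hence $\operatorname{Var}(v_i-V(i))$ is at most $Ci^{-3}$ for $i\le N/2$, and at most $C(N-i)^{2r-1}N^{-2r-2}$ for $i>N/2$. In both cases,
$$\operatorname{Var}\Big(\frac{v_i}{\varsigma(i)}-X_r(s(i))\Big)\le\frac C{\min(i,N-i)^2}.\tag{A.2}$$

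Let $\ell=\lceil(\log N)^{2/3}\rceil$ and consider $\ell\le i\le N-\ell$. Consecutive points $s(i)$ are at most $2/\ell$ apart. They span an interval of length
$$T=2\log\frac{N-\ell}{\ell}=(2+o(1))\log L.$$
Since $r\ge1$, the derivative $X_r'$ is a stationary Gaussian process. Jensen's inequality shows that $\int|X_r'|$ over an interval of length $2/\ell$ exceeds $\eta/2$ with probability at most $Ce^{-c\eta^2\ell^2}$.

Fix $\eta>0$. By this bound and (A.2), all the coupling errors and all the oscillations between consecutive points are below $\eta/2$, outside an event of probability
$$\pi_N\le CNe^{-c\eta^2\ell^2}.$$
This is smaller than every negative power of $L$.

**Step 3: conclusion.** Use the notation of Lemma 1 for $X_r$. By (F1), each of the fewer than $2\ell$ omitted coordinates costs at most a factor $1/2$. Therefore
$$2^{-2\ell}\big(Q(T,\eta)-\pi_N\big)\le P_r(L)\le Q(T,-\eta)+\pi_N.$$
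Since $\ell=o(\log L)$, the theorem follows on letting $L\to\infty$ and then $\eta\to0$. ∎

### A.3 Proof of Theorem 2

**Step 1: part (a).** Write $\gamma_a$ and its first two derivatives as Fourier integrals. For $t\ge0$, move the contour to $\operatorname{Im}\omega=1$. The only pole crossed is $i/2$, so
$$|\gamma_a^{(j)}(t)|\le C\|a\|e^{-t/2},\qquad j=0,1,2.$$
Since $\delta_a(0)=\delta_a'(0)=0$, it follows that
$$|\delta_a(t)|\le C\|a\|\min(t^2,1)e^{-t/2},\qquad|\delta_a'(t)|\le C\|a\|\min(t,1)e^{-t/2}.\tag{A.3}$$

The perturbed correlation function is $\rho_a=R+\delta_a/(1+\gamma_a(0))$. If $c_0$ is small, then $R/2\le\rho_a\le2R$, and
$$-\rho_a'(t)\ge c\min(t,1)e^{-t/2},\qquad|\rho_a(t)-\rho_b(t)|\le C\|a-b\|\min(t^2,1)e^{-t/2}.$$
Integrating the first inequality over $[t,t+\kappa\min(t,1)]$ shows that
$$\rho_a((1+\kappa)t)\le\rho_b(t)\quad\text{for all }t\ge0,\qquad\kappa=C_2\|a-b\|\le1,\tag{A.4}$$
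for a suitable constant $C_2$, after decreasing $c_0$ if necessary.

By (F1), $\Theta(b)\le(1+\kappa)\Theta(a)$. Taking $a=0$ bounds all these exponents by $3/8$. Interchanging $a$ and $b$ proves (a).

**Step 2: part (b).** Let $K(t)=R(t)/(2\pi)$, so that $\widehat K(\omega)=\operatorname{sech}(\pi\omega)$. By (A.3) and the continuity of $\delta_a''$, the function $K_a$ is even and continuous, with
$$|K_a|\le C\|a\|K,\qquad\int K_a=0.\tag{A.5}$$
Writing $\widehat K_a=-\int K_a(t)(1-\cos\omega t)\,dt$ gives $|\widehat K_a|\le C\|a\|(1-\widehat K)$. The integrand in (2) is thus at most $C\|a\|\widehat K$ in absolute value. This proves the bound on $\Lambda$, and linearity is immediate.

For $a=\omega^2$ we have $\gamma_a=-R''$ and $\delta_a=-\frac12R\tanh^2(t/2)$. Hence $\delta_a\coth(t/2)=R'$, so $K_a=-R''/\pi$ and $\widehat K_a=2\omega^2\operatorname{sech}(\pi\omega)$. Using $K_a(0)/2=(4\pi)^{-1}\int\widehat K_a$, we obtain
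$$\Lambda(\omega^2)=\frac1{2\pi}\int_{\mathbb R}\frac{\omega^2\,d\omega}{\cosh(\pi\omega)-1}=\frac1{\pi^4}\int_0^\infty x^2\sum_{k\ge1}2ke^{-kx}\,dx=\frac2{3\pi^2}.$$

**Step 3: the Pfaffian formula has the correct derivative.** We turn to (c). Fix $\Delta\le1$ and $N=2h$. Let $Y_s$ be the stationary Gaussian process with covariance $R+s\gamma_a$, and put
$$F(s)=\log\Pr\big(Y_s(k\Delta)>0,\ 1\le k\le N\big),\qquad0\le s\le1.$$
For an antisymmetric $N\times N$ matrix $\mathbf A$, define
$$\Pi(\mathbf A)=2^{-N}\sum_{|S|\text{ even}}\operatorname{Pf}\mathbf A_S.$$
Take $A_{ij}=\alpha_{j-i}$ for $i<j$, where $\alpha_k=\frac2\pi\arcsin R(k\Delta)$, and write $\sigma_k=\operatorname{sign}X(k\Delta)$. Expanding $\prod(1+\sigma_k)/2$ and using (F4) gives $e^{F(0)}=\Pi(\mathbf A)$, since odd moments vanish.

We next use the identity
$$R(t-t')-R(t-t_0)R(t'-t_0)=\tanh\tfrac{t-t_0}2\,\tanh\tfrac{t'-t_0}2\,R(t-t').$$
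It says that conditioning on $X(t_0)=0$ has the same effect in law as multiplying $X(t)$ by $\tanh((t-t_0)/2)$. This invariance is used by Peres and Virág (2005) and by Matsumoto and Shirai (2013).

Fix $i<j$. Let $e_k=-1$ for $i<k<j$ and $e_k=1$ otherwise. Applying the invariance twice gives
$$\Pr\big(X(k\Delta)>0,\ k\ne i,j\mid X(i\Delta)=X(j\Delta)=0\big)=\Pr(\sigma_k=e_k,\ k\ne i,j).$$
On the other hand, differentiating $\operatorname{Pf}\mathbf A_S$ in $A_{ij}$ removes $i$ and $j$ from $S$ and introduces the sign $(-1)^{|S\cap(i,j)|}$. By (F4),
$$\frac{\partial\Pi}{\partial A_{ij}}=2^{-N}\,\mathrm E\prod_{k\ne i,j}(1+e_k\sigma_k)=\frac14\Pr(\sigma_k=e_k,\ k\ne i,j).$$

The derivative of the correlation of $Y_s$ at $s=0$ is $\delta_a$, and $\sqrt{1-R(t)^2}=\tanh(t/2)$ for $t>0$. Fact (F2) now yields
$$F'(0)=\frac{d}{ds}\log\Pi(\mathbf A+s\dot{\mathbf A})\Big|_{s=0},\tag{A.6}$$
where $\dot{\mathbf A}$ is antisymmetric with
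$$\dot A_{ij}=\dot\alpha_{j-i}\quad(i<j),\qquad\dot\alpha_k=\tfrac2\pi\,\delta_a(k\Delta)\coth(k\Delta/2).$$

**Step 4: the limit of the first derivative.** On $[0,\pi]$, define
$$q(x)=\sin^2\frac x2+\sin x\sum_{k\ge1}\alpha_k\sin kx,\qquad\dot q(x)=\sin x\sum_{k\ge1}\dot\alpha_k\sin kx.$$
We have $\frac1\pi\int_0^\pi\tan(x/2)\sin(kx)\,dx=(-1)^{k-1}$. Therefore
$$\alpha_k+s\dot\alpha_k+(-1)^{k-1}=\frac2\pi\int_0^\pi(q+s\dot q)\frac{\sin kx}{\sin x}\,dx.$$
The sum of $\sin kx$ over $k=|i-j|+1,|i-j|+3,\dots,i+j-1$ equals $\sin(ix)\sin(jx)/\sin x$. The two identities in (F5) thus give
$$\Pi(\mathbf A+s\dot{\mathbf A})=2^{-N}\det\mathbf H_h(q+s\dot q).\tag{A.7}$$

For $k\in\mathbb Z$, put
$$w_k=\frac12\int_{(k-1)\Delta}^{(k+1)\Delta}K,\qquad\dot w_k=\frac12\int_{(k-1)\Delta}^{(k+1)\Delta}K_a.$$
These sequences sum to one and zero, respectively. For $t>0$, the derivative of $\frac2\pi\arcsin R(t)$ is $-2K(t)$, and that of $\frac2\pi\delta_a(t)\coth(t/2)$ is $-2K_a(t)$. Comparing cosine coefficients gives
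$$q(x)=\sum_kw_k(1-\cos kx),\qquad\dot q(x)=\sum_k\dot w_k(1-\cos kx).$$
It follows that $q\ge2w_1(1-\cos x)$, so $\log q$ is integrable. By (A.5), we also have $|\dot q|\le C\|a\|q$.

For $s$ in a fixed neighbourhood of zero, $\log\det\mathbf H_h(q+s\dot q)$ is concave in $s$. After division by $h$, it converges by (F6) to a differentiable function. Convergence of concave functions implies convergence of their derivatives wherever the limit is differentiable. By (A.6) and (A.7),
$$\lim_{N\to\infty}\frac{-F'(0)}{N\Delta}=\Lambda^\Delta(a):=-\frac1{2\pi\Delta}\int_0^\pi\frac{\dot q}q\,dx.\tag{A.8}$$

Write $\dot q/q=\dot q+\dot q(1-q)/q$ and substitute $x=\Delta\omega$. Then
$$\Lambda^\Delta(a)=\frac{\dot w_0}{2\Delta}-\frac1{2\pi}\int_0^{\pi/\Delta}\frac{\dot q(\Delta\omega)}{q(\Delta\omega)}\big(1-q(\Delta\omega)\big)\,d\omega.$$
As $\Delta\to0$, the first term tends to $K_a(0)/2$. Also, $q(\Delta\omega)\to1-\widehat K(\omega)$ and $\dot q(\Delta\omega)\to-\widehat K_a(\omega)$. Poisson summation gives
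$$|1-q(\Delta\omega)|\le\sum_{j\in\mathbb Z}\widehat K(\omega+2\pi j/\Delta)\le Ce^{-\pi\omega},\qquad0\le\omega\le\pi/\Delta.$$
Since $\dot q/q$ is uniformly bounded, dominated convergence shows that
$$\Lambda^\Delta(a)\longrightarrow\Lambda(a).\tag{A.9}$$

**Step 5: the second derivative.** Let $\boldsymbol\Sigma+s\boldsymbol\Gamma$ be the covariance matrix of the sampled process $Y_s$, and put
$$\mathbf B_s=(\boldsymbol\Sigma+s\boldsymbol\Gamma)^{-1/2}\,\boldsymbol\Gamma\,(\boldsymbol\Sigma+s\boldsymbol\Gamma)^{-1/2}.$$
Let $\mathbf Z$ be the whitened sample, conditioned on positivity of the original sample. It is a standard Gaussian vector conditioned on a convex cone of probability $e^{F(s)}$. Differentiating the Gaussian density twice gives
$$F''(s)=\operatorname{Var}\big(\tfrac12\mathbf Z^T\mathbf B_s\mathbf Z\big)-\mathrm E\|\mathbf B_s\mathbf Z\|^2+\tfrac12\operatorname{tr}\mathbf B_s^2.$$

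By (F3), the variance term is at most $\mathrm E\|\mathbf B_s\mathbf Z\|^2$, and $\operatorname{Cov}\mathbf Z\preceq\mathbf I$. For $\boldsymbol\mu=\mathrm E\mathbf Z$, Jensen's inequality gives
$$e^{\|\boldsymbol\mu\|^2}\le\mathrm E\,e^{\boldsymbol\mu^T\mathbf Z}\le e^{\|\boldsymbol\mu\|^2/2-F(s)},$$
so $\|\boldsymbol\mu\|^2\le2|F(s)|$. Combining these estimates,
$$|F''(s)|\le\tfrac12\operatorname{tr}\mathbf B_s^2+2\|\mathbf B_s\|_{\rm op}^2|F(s)|.\tag{A.10}$$

We bound the terms on the right. By (A.4), $\rho_{sa}(t)\ge R(2t)$. Facts (F1) and (F7) therefore give $|F(s)|\le(3/8+o(1))N\Delta$ as $N\to\infty$, uniformly in $s\in[0,1]$.

The eigenvalues of $\mathbf B_0$ lie in $[0,\sup a]$. Passing to $\mathbf B_s$ replaces each eigenvalue $b$ by $b/(1+sb)$. It remains to bound $\operatorname{tr}\mathbf B_0^2$.

Let $\varphi$ and $\psi$ be the Toeplitz symbols of $\boldsymbol\Sigma$ and $\boldsymbol\Gamma$. The ratio $\psi(x)/\varphi(x)$ is a weighted average of the values $a((x+2\pi j)/\Delta)$, $j\in\mathbb Z$. Hence it lies in $[0,1/2]$, and
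$$\int_{-\pi}^\pi(\psi/\varphi)^2\le\Delta\int_{\mathbb R}a^2.$$
Applying (F6) to $\varphi$ and $\varphi\pm\psi$ yields
$$\operatorname{tr}\mathbf B_0^2\le-\log\det(\mathbf I-\mathbf B_0^2)=-\frac N{2\pi}\int_{-\pi}^\pi\log\Big(1-\frac{\psi^2}{\varphi^2}\Big)+o(N)\le CN\Delta\int_{\mathbb R}a^2+o(N).$$

Now apply Taylor's theorem to $F$ on $[0,1]$, divide by $N\Delta$, and let $N\to\infty$. Equations (A.8) and (A.10) give
$$\big|\theta^\Delta(Y_1)-\theta^\Delta(X)-\Lambda^\Delta(a)\big|\le C\Big(\int_{\mathbb R}a^2+\sup_{\mathbb R}a^2\Big),$$
where $C$ does not depend on $\Delta$. Both processes satisfy the assumptions of Lemma 1(b). Letting $\Delta\to0$ and using (A.9) and (F7) proves (c). ∎

### A.4 Proofs of Theorem 3 and Corollary 1

Let $1+a_r$ denote the product in (1), so that $\theta_r=\Theta(a_r)$. Put
$$\epsilon=\sum_{k>r}(k+1/2)^{-2}=r^{-1}+O(r^{-2}).$$
For absolutely summable complex $z_k$, expansion of the product gives
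$$\Big|\prod(1+z_k)-1-\sum z_k\Big|\le\tfrac12\Big(\sum|z_k|\Big)^2\prod(1+|z_k|).$$
For $r\ge3$, the product formula for $\cosh$ gives
$$\prod_{k>r}\Big(1+\frac{|\omega|^2}{(k+1/2)^2}\Big)\le Ce^{\pi|\omega|}(1+|\omega|)^{-8}.$$
Together, these inequalities show that $\|a_r-\epsilon\omega^2\|\le C\epsilon^2$.

The function $a_r$ is unbounded, so we replace it by
$$b(\omega)=\frac{\epsilon\omega^2}{1+\epsilon\cosh\omega}.$$
The denominator has real part at least one throughout the strip. Thus $b\in\mathcal C$ and $\|b-\epsilon\omega^2\|\le C\epsilon^2$. Splitting the real line at $|\omega|=\log(1/\epsilon)$ gives
$$\sup_{\mathbb R}b\le C\epsilon\log^2(1/\epsilon),\qquad\int_{\mathbb R}b^2\le C\epsilon^2\log^5(1/\epsilon).$$

For large $r$, parts (a), (c) and (b) of Theorem 2 apply in turn:
$$\theta_r=\Theta(b)+O(\epsilon^2)=\frac3{16}+\Lambda(b)+O\big(\epsilon^2\log^5(1/\epsilon)\big)=\frac3{16}+\frac{2\epsilon}{3\pi^2}+O\big(\epsilon^2\log^5(1/\epsilon)\big).$$
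This proves Theorem 3.

For the corollary, recall the monotonicity argument. Since $I_{r+1}'=(r+1)I_r$, the process $I_{r+1}$ is positive on $[1,e^T]$ whenever $I_{r+1}(1)>0$ and $I_r>0$ on that interval. These two events are positively correlated by (F1), so $\theta_{r+1}\le\theta_r$.

Theorem 3 gives $\theta_r>3/16$ for all large $r$, and monotonicity extends this to every $r$. For $r\ge1$, it also gives $\theta_r\le\theta_1=1/4$. The remaining statements follow from Theorems 1 and 3. ∎
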